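# The Minimax Regret of Dynamic Assortment Selection with Positioning as a Function of the Position Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller repeatedly places products from a catalog of size $N$ in $K$ positions with known effects $\theta_1\ge\dots\ge\theta_K$. Customers choose by a multinomial logit model with unknown preferences bounded by $v_0$. Luo, Sun, and Liu (2026) proved a regret bound of $\tilde O((\theta_1/\theta_K)\sqrt{KNT})$ over $T$ periods and left open how the regret depends on the position effects. Chen, Dai, Lyu, and Zhou (2026) improved the bound to $\tilde O(\sqrt{NT})$. We show that for every vector of position effects, every $v_0\in(0,\infty]$, every $K\le N/2$, and every $T$ above an explicit threshold, the minimax regret is within universal constant factors of
$$\sqrt{NT\cdot \max_k k\theta_k\cdot\min\Big\{v_0,\ \frac1{\sum_k\theta_k}\Big\}}.$$
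This quantity never exceeds $\sqrt{NT}$ and can be of smaller order. For $\theta_k=1/k$ and $v_0\ge1$, it is of order $\sqrt{NT/\log (2K)}$. The upper bound is attained by a new policy that cuts the position effects into slices and trains them on shrinking, partly random pools of products.

**Keywords:** dynamic assortment optimization • position bias • minimax regret

## 1. Introduction

An online seller decides which products to show and where to show them. Both decisions affect sales, and both affect what the seller learns. Luo et al. (2026) formalized this as dynamic assortment selection with positioning (DAP). In their multinomial logit (MNL) model, the attraction of a displayed product is its unknown preference parameter times the known effect of its position.

Their TLR-UCB policy has regret $O((\theta_1/\theta_K)\sqrt{KNT}\log^2(NT))$ for fixed $v_0$. Their lower bound, for $K\le N/4$, $v_0\ge1$, and $T\ge N$, is of order $\theta_K\sqrt{NT}$. Both bounds involve only the extreme position effects, and they pose the dependence on the whole vector as an open question. The best subsequent upper bound that we know is $\tilde O(\sqrt{NT})$, due to Chen et al. (2026), for preferences bounded by one.

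We answer the question. Define
$$\kappa=\frac{\max_k k\theta_k}{\sum_k\theta_k},\qquad \nu=\min\Big\{1,\ v_0\sum_k\theta_k\Big\}.$$
Our sliced tournament UCB (ST-UCB) policy has regret $O(\sqrt{\nu NT})$ at every horizon, and $O(\sqrt{\kappa\nu NT})$ once $\nu T\ge N/\kappa^2$ (Theorem 1). The constants are universal, and $1/\kappa\le1+\log K$. Three ideas lead to this bound.

1. **Slices of equal mass.** We write the vector of position effects as a sum of about $1/\kappa$ slices and learn a ranking for each. Only the lowest slice examines the whole catalog, and it carries an $O(\kappa)$ share of the value.

2. **Promotion by index or by coin.** A product advances to the next slice if its index is high or if it wins a coin toss. The coins ensure that the errors made in one slice cost all higher slices together only as much as they would cost a single slice, up to a constant.

3. **Revenue targets.** The learning routine only has to sustain a given revenue level, and an outer search finds that level. This makes the constants independent of $v_0$ without introducing logarithms.

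We also prove a lower bound of order $\sqrt{\kappa\nu NT}$ for every vector of position effects when $K\le N/2$ (Theorem 2). The table compares the results for $v_0=1$ and $\theta_k=1/k$, the effects used in all three synthetic examples of Luo et al. (2026).

| | Upper bound | Lower bound for these effects |
|---|---|---|
| Luo et al. (2026) | $K^{3/2}\sqrt{NT}\log^2(NT)$ | $\sqrt{NT}/K$ |
| Chen et al. (2026) | $\tilde O(\sqrt{NT})$ | |
| This paper | $\sqrt{NT/\log(2K)}$ | $\sqrt{NT/\log(2K)}$ |

### 1.1. Related Work

We review three lines of work and indicate what we take from each.

**1.1.1. Dynamic Assortment Selection Without Positioning.** Agrawal et al. (2019) obtained $\tilde O(\sqrt{NT})$ regret by repeating each assortment until a no-purchase occurs, and we use their epochs. Chen and Wang (2018) proved an $\Omega(\sqrt{NT})$ lower bound. Linearizing the revenue at a fixed level is standard (Rusmevichientong et al. 2010). Our outer search is in the spirit of the trisection policy of Chen et al. (2021) for the uncapacitated problem.

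**1.1.2. Assortment Selection with Position Bias.** Abeliuk et al. (2016) solved the static problem. For unit revenues, Grant and Leslie (2020) gave an $\tilde O(\sqrt{NT})$ upper bound and an $\Omega(\sqrt{NT})$ lower bound, and we use their estimator, which divides purchases by exposure. Chen et al. (2026) reached $\tilde O(\sqrt{NT})$ for general revenues through a pairwise likelihood. These rates are optimal up to logarithms. Theorem 1 removes the logarithms and shows that an $\Omega(\sqrt{NT})$ lower bound cannot hold uniformly over position effects.

**1.1.3. Multi-Armed Bandits.** Our index follows MOSS (Audibert and Bubeck 2009) in lowering the confidence level as data accumulate. Shrinking pools appear in median elimination (Even-Dar et al. 2006) and sequential halving (Karnin et al. 2013). Random subsampling of arms is used, for example, by Zhu and Nowak (2020). Our lower bound applies the change-of-measure method of Auer et al. (2002) to a three-level family of instances.

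## 2. Problem Formulation

There are $N$ products with known revenues $r_i$ and unknown preferences $v_i$. There are $K\le N$ positions with known effects $\theta_1\ge\dots\ge\theta_K>0$. In period $t$, the seller chooses a set $S_t\subseteq[N]$ and an injection $\sigma_t:S_t\to[K]$, possibly at random. The customer's choice $c_t$ satisfies
$$\mathbb P(c_t=i\mid S_t,\sigma_t)=\frac{\theta_{\sigma_t(i)}v_i}{1+\sum_{i'\in S_t}\theta_{\sigma_t(i')}v_{i'}},\qquad i\in S_t,$$
and $c_t=0$, a no-purchase with $r_0=0$, otherwise. Let $R(S,\sigma)$ be the expected revenue of a decision and $R^*$ its maximum. The regret of a policy $\pi$ is
$$\mathrm{Reg}_\pi(T)=\mathbb E\sum_{t=1}^T\big(R^*-R(S_t,\sigma_t)\big)=\mathbb E\sum_{t=1}^T(R^*-r_{c_t}).$$

### 2.1. Notation

Set $\theta_k=0$ for $k>K$ and regard $\theta$ as a vector in $\mathbb R^N$. Let $\Theta=\sum_k\theta_k$ and $D=\max_k k\theta_k$, so that $\kappa=D/\Theta$ and $\nu=\min\{1,v_0\Theta\}$. Since $k\theta_k\le\Theta$ and $\theta_k\le D/k$, we have $1\le1/\kappa\le\sum_{k\le K}1/k\le N$. Define
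$$\Gamma(n)=\sqrt{\kappa\nu Nn}+N^{3/4}(\nu n)^{1/4}.$$
For $0<n\le n'$,
$$\Gamma(n)\ge\sqrt{\nu n},\qquad (n/n')^{1/2}\le\Gamma(n)/\Gamma(n')\le(n/n')^{1/4}.\tag{1}$$

For a vector $x$, write $x(I)=\sum_{i\in I}x_i$. For a nonincreasing vector $a$, write $a[s]=a_1+\dots+a_s$. The letter $C$ denotes a universal constant that may change from line to line.

## 3. Proposed Policy

ST-UCB has three layers. Algorithm 1 searches for a sustainable revenue target. Algorithm 2 tries to sustain a given target. Algorithm 3 trains one slice.

### 3.1. ST-UCB: Algorithm Outline

The *deficit* after $t$ periods of a run with target $\lambda$ is $\mathrm{Def}_t=\sum_{t'\le t}(\lambda-r_{c_{t'}})$. Let $B(n)=C_0\Gamma(n)$ and $\Delta(n)=B(n)/n$, where $C_0$ is a universal constant fixed in Appendix A.5.

A *trial* $(\lambda,n)$ runs a fresh copy of Algorithm 2 with target $\lambda$ for $n$ periods. It stops early and *fails* as soon as its deficit exceeds $B(n)$. Otherwise it *passes*.

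**Algorithm 1 (ST-UCB).** The policy halts when $T$ periods have elapsed in total.

1. Let $d_s=\nu(3/4)^s$, $\ n_s=\min\{n\in\mathbb N^+:\Delta(n)\le d_s/8\}$, $\ J=\min\{s\ge0:d_s<8\Delta(T)\}$, and $\alpha_0=0$.
2. For $s=0,\dots,J-1$, run $8(J-s)$ trials $(\alpha_s+d_s/2,\ n_s)$. If at least half pass, set $\alpha_{s+1}=\alpha_s+d_s/4$. Otherwise set $\alpha_{s+1}=\alpha_s$.
3. For $g=0,1,\dots$, run the trial $((\alpha_J-g\Delta(T))_+,\ T)$, until one passes.

**3.1.1. Epoch-Based Offering.** Fix a target $\lambda\in[0,\nu]$. An *epoch* is specified by a permutation $\sigma$ of $[N]$, and $X_i=\theta_{\sigma(i)}$ is the *exposure* of product $i$. The seller shows each product with $r_i>\lambda$ and $\sigma(i)\le K$ in position $\sigma(i)$. This display is repeated until a no-purchase occurs.

Each purchase of $i$ is independently *marked* with probability $r_i-\lambda$. In each period, the odds of a marked purchase of $i$ against a no-purchase are $\tilde w_iX_i$, where $\tilde w_i=(r_i-\lambda)_+v_i$. Hence, given the past and $\sigma$, the number of marked purchases of $i$ in the epoch is geometric on $\{0,1,\dots\}$ with mean $\tilde w_iX_i$.

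**3.1.2. Slicing.** Let $L=\lfloor1/\kappa\rfloor$ and $\mu=\Theta/L$. Then $\mu\ge D\ge\theta_1$ and $1/L\le2\kappa$. Choose heights $0=\zeta_0<\dots<\zeta_L=\theta_1$ with $\sum_k\min\{\theta_k,\zeta_j\}=j\mu$, and define
$$b^j_k=(\theta_k-\zeta_j)_+,\qquad a^j=b^j-b^{j+1},\qquad k_j=\#\{k:\theta_k>\zeta_j\}.$$
The *slices* $a^0,\dots,a^{L-1}$ sum to $\theta$.

**Lemma 1.** *The slices have the following properties.*

(a) *Each $a^j$ is nonincreasing, has sum $\mu$ and support $[k_j]$, and is constant on $[k_{j+1}]$.*

(b) *$k_j\le Ke^{1-j}$.*

(c) *For $w\in\mathbb R^N_+$ with decreasing rearrangement $(w_{(k)})_k$, we have $\sum_ka^j_kw_{(k)}\le2(j+1)\kappa\sum_k\theta_kw_{(k)}$.*

(d) *If $x^j$ is a rearrangement of $a^j$ for each $j$, then some random permutation has $\mathbb EX=\sum_jx^j$.*

By part (d), the seller can keep a separate ranking for each slice and realize them all at once in expectation.

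**Algorithm 2 (Target Routine).** The input is a target $\lambda$.

1. Initialize each $\hat x^j$ as an arbitrary rearrangement of $a^j$.
2. For phases $q=0,1,\dots$, set $m_q=2^qN/\nu$ and $P_0=[N]$. For $j=0,\dots,L-1$:
   - Replace $\hat x^j$ by the output of Algorithm 3 with inputs $j$, $P_j$, and $m_{q,j}=\lceil2^{-j/2}m_q\rceil$.
   - Form $P_{j+1}$ by taking the support of $\hat x^j$ and adding each other product of $P_j$ independently with probability $1/2$.

Note that $|P_j|\ge k_j$ always holds, because $N\ge k_0$ and $|P_{j+1}|\ge k_j\ge k_{j+1}$.

### 3.2. ST-UCB: Key Step of Training a Slice

**Algorithm 3 (Slice Training).** The inputs are $j$, a pool $P$ of size $p\ge k_j$, and a length $m$. For $i\in P$, let $E_i$ be the total exposure and $Y_i$ the number of marked purchases since the start of this call. Set $E_*=m\mu/p$ and $\beta(E)=E^{-1/2}(E_*/E)^{1/8}$.

1. *Warm-up.* For $p\lceil1/\nu\rceil$ epochs, rotate $P$ cyclically through positions $1,\dots,p$. Place the other products arbitrarily.
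2. *Main epochs.* Repeat $m$ times:
   - For $i\in P$, compute $U_i=\min\{1/\theta_1,\ (\sqrt{Y_i/E_i}+\beta(E_i))^2\}$.
   - Let $x$ assign $a^j_k$ to the product of $P$ with the $k$th largest index, and zero to products outside $P$.
   - Run an epoch with a random permutation satisfying $\mathbb EX=x+\sum_{j'\ne j}\hat x^{j'}$.
3. Output the vector $x$ of a uniformly sampled main epoch.

After the warm-up, every $i\in P$ has
$$E_i\ge\theta[p]/\nu\ge\mu/\nu\ge\theta_1.\tag{2}$$

## 4. Theory

We first bound the regret of ST-UCB and then give the matching lower bound. All proofs are in Appendix A.

### 4.1. Regret Upper Bound

**Assumption 1.** *$r_i\in[0,1]$ for all $i\in[N]$.*

**Assumption 2.** *Each $v_i$ is positive, finite, and at most a known $v_0\in(0,\infty]$.*

The case $v_0=\infty$ means that no bound is known. These assumptions give $R^*\le\nu$.

**Theorem 1.** *Under Assumptions 1 and 2, for all $K\le N$, all position effects, and all $T\ge1$, ST-UCB satisfies*
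$$\mathrm{Reg}_\pi(T)\le C\Big(\sqrt{\kappa\nu NT}+N^{3/4}(\nu T)^{1/4}\Big).$$
*In particular, $\mathrm{Reg}_\pi(T)\le C\sqrt{\nu NT}$ for every $T$, and $\mathrm{Reg}_\pi(T)\le C\sqrt{\kappa\nu NT}$ when $\nu T\ge N/\kappa^2$.*

To see why $\kappa$ appears, note that positions $k+1,\dots,2k$ hold at most a fraction $\kappa$ of the total exposure. Discarding a random half of the products roughly doubles the true rank of the product in each position. At any quality level, only an $O(\kappa)$ share of the exposure then passes from products above that level to products below it.

The proof rests on three properties:

- **Accurate indices:** the index errors are controlled without a union bound over products or periods.
- **Safe pool reduction:** shrinking the pool costs the higher slices little.
- **Sustained targets:** any target $\lambda\le R^*$ is met with a small deficit.

**4.1.1. Accurate Indices.** Fix the target and let $w_i=\min\{\tilde w_i,1/\theta_1\}$. For a nonincreasing $a\ge0$ and $P\subseteq[N]$, define
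$$h_a(P)=\int_0^\infty a\big[\#\{i\in P:w_i>\tau\}\big]\,d\tau.$$
This is the value of matching the weights $a$ to the products of $P$ in decreasing order of $w$. It is additive in $a$. Write $h=h_\theta([N])$ and $h_j=h_{a^j}([N])$, so that $\sum_jh_j=h$.

Consider one call of Algorithm 3 and condition on everything before it. Let $U$ and $x$ be the indices and the vector of the sampled epoch. Put
$$\delta=E_*^{-1/2},\qquad \varepsilon=\sqrt{h_j\,p/m}+p/m+\nu^{1/4}(p/m)^{3/4}.$$

**Proposition 1.** *Let $Z_i=(\sqrt{w_i}-\sqrt{U_i})_+$ and $\Xi=\sum_{i\in P}x_i(U_i-w_i)_+$. Then $\mathbb P(Z_i\ge z)\le C(\delta/z)^4$ for all $i\in P$ and $z>0$. Moreover, $\mathbb E\,\Xi\le C\varepsilon$.*

**4.1.2. Safe Pool Reduction.** Let $P'$ be the pool that Algorithm 2 forms after this call.

**Proposition 2.** *The slice error $Q=h_{a^j}(P)-\langle x,w\rangle$ satisfies $\mathbb EQ\le C\varepsilon$. If $j\le L-2$, then also*
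$$\mathbb E\big[h_{b^{j+1}}(P)-h_{b^{j+1}}(P')\big]\le C\varepsilon.$$

The second inequality is the central step. The vector $b^{j+1}$ has $L-j-1$ times the mass of one slice, but this factor does not appear in the bound. The proof requires no independence between the estimation errors of different products.

**4.1.3. Sustained Targets.** Summing over slices and phases gives the following guarantee.

**Proposition 3.** *There is a universal $C_1\ge1$ such that, for $0\le\lambda\le R^*$ and every integer $n\ge1$, Algorithm 2 satisfies $\mathbb E\max_{0\le t\le n}\mathrm{Def}_t\le C_1\Gamma(n)$.*

### 4.2. Regret Lower Bound

For $N\ge2$, define
$$D'=\max_{1\le s\le N/2}s\big(\theta_s-\theta_{\lfloor N/2\rfloor+1}\big).$$
If $K\le N/2$, then $D'=D$.

**Theorem 2.** *Let $N\ge2$, $K\le N$, and $\nu T\ge N/\kappa$, and let all revenues equal one. For every policy $\pi$, there are preferences satisfying Assumption 2 such that*
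$$\mathrm{Reg}_\pi(T)\ge\frac{D'}{600\,D}\sqrt{\kappa\nu NT}.$$

Theorems 1 and 2 together determine the minimax regret.

**Corollary 1.** *Suppose $K\le N/2$ and $\nu T\ge N/\kappa^2$. For every vector of position effects and every $v_0\in(0,\infty]$,*
$$\inf_\pi\sup_{v,r}\mathrm{Reg}_\pi(T)\asymp\sqrt{NT\cdot\max_k k\theta_k\cdot\min\{v_0,1/\Theta\}},$$
*with universal implied constants.*

For example, take $\theta_1=1$ and $v_0\ge1$. Constant effects give the rate $\sqrt{NT}$, as do effects $k^{-\alpha}$ for any fixed $\alpha>0$ other than one. The effects $1/k$ give $\sqrt{NT/\log(2K)}$. In this last case $D'\ge D/2$ for every $N\ge2$, so the rate is tight for all $K\le N$.

**Remark 1 (Scope).** We do not claim matching bounds when $\nu T<N/\kappa^2$, or when $K>N/2$ and $D'\ll D$. Some restriction of the second kind is necessary. For $K=N$ and constant effects, Chen et al. (2021) obtain regret independent of $N$. Our constants are large and unoptimized, and we make no claim about empirical performance.

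## Appendix A. Proofs

### A.1. Proof of Lemma 1

Let $k(\zeta)=\#\{k:\theta_k>\zeta\}$, so that $k(\zeta)\le\min\{K,D/\zeta\}$. We have
$$a^j_k=\int_{\zeta_j}^{\zeta_{j+1}}\mathbb 1\{k\le k(\zeta)\}\,d\zeta,\qquad \mu=\int_{\zeta_j}^{\zeta_{j+1}}k(\zeta)\,d\zeta.$$
These identities give (a). Because $\mu\ge D$, the second one also gives $\zeta_1\ge D/K$, and $\zeta_{j+1}\ge e\zeta_j$ for $j\ge1$. Thus $k_j\le D/\zeta_j\le Ke^{1-j}$ for $j\ge1$. Since $k_0=K$, (b) follows.

For (c), let $\bar w(k)$ be the mean of the $k$ largest entries of $w$. Then
$$\sum_ka^j_kw_{(k)}=\int_{\zeta_j}^{\zeta_{j+1}}\bar w(k(\zeta))\,k(\zeta)\,d\zeta.$$
The function $\bar w(k(\zeta))$ is nondecreasing in $\zeta$, and each interval has total weight $\mu$. These $L$ numbers are therefore nondecreasing in $j$. The one with index $j$ is at most a fraction $1/(L-j)\le(j+1)/L\le2(j+1)\kappa$ of their sum.

For (d), we use the theorem of Rado (1952): a vector $x$ is a convex combination of rearrangements of $\theta$ if and only if $x(I)\le\theta[|I|]$ for all $I\subseteq[N]$, with equality for $I=[N]$. The vector $\sum_jx^j$ meets this condition, since $x^j(I)\le a^j[|I|]$ with equality for $I=[N]$. ∎

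### A.2. Proof of Proposition 1

Fix $i\in P$ and drop it from the notation until Step 4.

**Step 1: Concentration.** We claim that for $A,z>0$,
$$\mathbb P\big(\text{after some epoch, }E\ge A\text{ and }\sqrt{Y/E}\le\sqrt w-z\big)\le e^{-Az^2/4}.\tag{3}$$
If $\tilde w=w$, we also claim that
$$\mathbb P\big(\text{after some epoch, }E\ge A\text{ and }\sqrt{Y/E}\ge\sqrt w+z\big)\le e^{-Az^2/4}.\tag{4}$$

Let $y$ be the marked count in an epoch with exposure $X$, and note that $wX\le1$. For $\eta\ge0$, the inequality $\log(1+s)\ge s-s^2/2$ gives, conditionally on the past and $X$,
$$\log\mathbb Ee^{-\eta y}\le-\log\big(1+wX(1-e^{-\eta})\big)\le-(\eta-\eta^2)wX.$$
So $\exp\{\eta(wE-Y)-\eta^2wE\}$ is a nonnegative supermartingale starting at one. The event in (3) requires $z\le\sqrt w$ and implies $wE-Y\ge Ez\sqrt w$. With $\eta=z/(2\sqrt w)$, the exponent is then at least $Az^2/4$. Ville's maximal inequality yields (3).

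Now let $\tilde w=w$ and $0\le\eta\le1/4$. Using $e^\eta-1\le\eta+\eta^2$, and $-\log(1-s)\le s+s^2$ for $0\le s\le1/2$, we get
$$\log\mathbb Ee^{\eta y}=-\log\big(1-wX(e^\eta-1)\big)\le(\eta+3\eta^2)wX.$$
The event in (4) implies $Y-wE\ge Ez(2\sqrt w+z)$. With $\eta=z/(4(\sqrt w+z))$, this gives $\eta(Y-wE)-3\eta^2wE\ge Az^2/4$. Ville's inequality yields (4).

**Step 2: Underestimation.** Let $A_g=2^gE_*$ for $g\in\mathbb Z$. If $Z\ge z>0$, then the cap $1/\theta_1$ on $U$ is inactive, so $\sqrt{Y/E}\le\sqrt w-z-\beta(E)$. For $E\in[A_g,2A_g)$, we have $\beta(E)\ge\beta(2A_g)$ and $A_g\beta(2A_g)^2=2^{-(g+1)/4}/2$. By (3) and $e^{-s}\le s^{-2}$,
$$\mathbb P(Z\ge z)\le\sum_{g\in\mathbb Z}e^{-A_gz^2/4}\,e^{-2^{-(g+1)/4}/8}\le16(\delta/z)^4\sum_{g\in\mathbb Z}4^{-g}e^{-2^{-(g+1)/4}/8}.$$
The last series converges, which proves the first assertion.

**Step 3: Overestimation of one product.** We bound the expected sum of $x(U-w)_+$ over the main epochs. If $\tilde w>w$, then $U\le w$ and the sum is zero, so assume $\tilde w=w$. Put $\xi=(\sqrt U-\sqrt w)_+$, so that $(U-w)_+=2\sqrt w\,\xi+\xi^2$.

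An epoch with $\xi\le2\delta$ contributes at most $4x(\delta\sqrt w+\delta^2)$. For the other epochs, we may replace $x$ by the realized exposure $X$ inside the expectation. Indeed, $U$ is determined before $X$ is drawn, and the conditional mean of $X$ is at least $x$.

Group these epochs by the range $[A_g,2A_g)$ that contains $E$ at their start. By (2), a nonempty group has $2A_g>\mu/\nu\ge\theta_1$. Its total exposure is therefore at most $A_g+\theta_1\le3A_g$.

Let $V_g$ be the largest value of $(\sqrt{Y/E}-\sqrt w)_+$ over epoch ends with $E\ge A_g$, or zero if there is none. By (4), $\mathbb EV_g^2\le4/A_g$ and $\mathbb EV_g^4\le32/A_g^2$. Throughout group $g$, we have $\xi\le\beta(A_g)+V_g$.

- If $g<0$, then $\mathbb E(\beta(A_g)+V_g)^2\le10\cdot2^{-g/4}/A_g$. The group contributes at most $C(2^{3g/8}\sqrt w/\delta+2^{-g/4})$ in expectation. It is empty unless $2^{-g}<2\nu m/p$.
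- If $g\ge0$, then $\beta(A_g)\le\delta$, so $\xi>2\delta$ forces $V_g\ge\xi/2>\delta$. In that case $(U-w)_+\le4V_g^4(\sqrt w\,\delta^{-3}+\delta^{-2})$. The group contributes at most $C2^{-g}(\sqrt w/\delta+1)$ in expectation.

Summing over $g$, the epochs with $\xi>2\delta$ contribute at most $C(\sqrt w/\delta+1+(\nu m/p)^{1/4})$.

**Step 4: Summing over products.** By Cauchy–Schwarz, every rearrangement $x$ of $a^j$ satisfies
$$\sum_ix_i\sqrt{w_i}\le\sqrt{\mu h_j}.\tag{5}$$
Averaging over the rearrangements supported in $P$ gives $\sum_{i\in P}\sqrt{w_i}\le(p/\mu)\sqrt{\mu h_j}$. Sum Step 3 over $P$, divide by $m$, and use $\mu\delta^2=p/m$:
$$\mathbb E\,\Xi\le C\Big(\delta\sqrt{\mu h_j}+\frac pm+\frac pm\Big(\frac{\nu m}p\Big)^{1/4}\Big)=C\varepsilon.\qquad∎$$

### A.3. Proof of Proposition 2

Write $a=a^j$ and $b=b^{j+1}$. Let $x^*$ be a rearrangement of $a$, supported in $P$, that attains $h_a(P)$. We have $\langle x,U\rangle\ge\langle x^*,U\rangle$ and $w_i-U_i\le2\sqrt{w_i}Z_i$. Hence
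$$Q\le\Xi+2\sum_ix_i^*\sqrt{w_i}\,Z_i.$$
Proposition 1 gives $\mathbb EZ_i\le C\delta$ and $\mathbb E\,\Xi\le C\varepsilon$. With (5), this proves $\mathbb EQ\le C\varepsilon$.

For the second claim, let $M$ be the support of $x$. For $\tau>0$, define
$$I=\{i\in P:w_i>\tau\},\quad s=|I|,\quad\bar s=\min\{s,k_{j+1}\},\quad g=|I\cap M|,\quad f(\tau)=(1-g/\bar s)_+,$$
with $f(\tau)=0$ if $s=0$. Given $P$, the set $I$ is deterministic.

**Step 1: The coins.** Condition on the whole call. We claim that
$$\mathbb E\big(b[s]-b[|I\cap P'|]\big)\le2Df(\tau).\tag{6}$$
Since $b$ has support $[k_{j+1}]$, we have $b[s]=b[\bar s]$. So the left side is zero when $g\ge\bar s$.

Otherwise, fix a subset of $I$ of size $\bar s$ that contains $I\cap M$. Let $s'$ count its members in $P'$. Then $g\le s'\le\bar s$, and $s'$ stochastically dominates a $\mathrm{Bin}(\bar s,1/2)$ variable. Thus $\mathbb E[1/(s'+1)]\le2/(\bar s+1)$. Because $b_k\le D/k$,
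$$b[s]-b[|I\cap P'|]\le b[\bar s]-b[s']\le\frac{(\bar s-g)D}{s'+1}.$$
This proves (6). As $D\le\mu$, it remains to show that $\mu\,\mathbb E\int_0^\infty f\le C\varepsilon$.

Let $k^\circ$ be the least $k$ with $a[k]\ge\mu/2$. Let $\tau_0$ be the $k^\circ$th largest value of $w$ on $P$. Then $\mu\tau_0/2\le h_j$.

**Step 2: Levels below $\tau_0$.** We have $Q=\int_0^\infty(a[s]-x(I))\,d\tau$, and the integrand is nonnegative. For $\tau<\tau_0$, we have $s\ge k^\circ$, so $a[s]\ge\mu/2$. If $g<\bar s$, then because $a$ is constant on $[k_{j+1}]$,
$$x(I)\le a[g]=(g/\bar s)\,a[\bar s]\le(g/\bar s)\,a[s].$$
The integrand is therefore at least $\mu f(\tau)/2$, and $\mu\int_0^{\tau_0}f\le2Q$.

**Step 3: Levels above $\tau_0$.** Let $u=\min_{i\in M}U_i$. Fewer than $k^\circ$ products of $P$ have $w_i>\tau_0$. The products with $w_i\le\tau_0$ thus carry more than $\mu/2$ of the mass of $x$, which gives
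$$\mu(u-\tau_0)_+\le2\,\Xi.\tag{7}$$

Suppose $\tau>\tau_0+2(u-\tau_0)_+$ and $s\ge1$. Each $i\in I\setminus M$ has $w_i>\tau$ and $U_i\le u\le(\tau+\tau_0)/2$. Hence
$$Z_i\ge\sqrt\tau-\sqrt{(\tau+\tau_0)/2}\ge\frac{\tau-\tau_0}{4\sqrt\tau}\ge\frac{\sqrt\tau-\sqrt{\tau_0}}4.$$
It follows that
$$f(\tau)\le\frac{|I\setminus M|}s\le\frac1s\sum_{i\in I}\mathbb 1\{4Z_i\ge\sqrt\tau-\sqrt{\tau_0}\}.$$
On the remaining interval, of length $2(u-\tau_0)_+$, use $f\le1$. Take expectations, apply Proposition 1, and substitute $\tau=(\sqrt{\tau_0}+4z)^2$:
$$\mathbb E\int_{\tau_0}^\infty f\le2\,\mathbb E(u-\tau_0)_++8\int_0^\infty\min\{1,C(\delta/z)^4\}(\sqrt{\tau_0}+4z)\,dz.$$
The last term is at most $C(\delta\sqrt{\tau_0}+\delta^2)$. Multiply by $\mu$, and use (7), $\mu\tau_0\le2h_j$, and $\mu\delta^2=p/m$. The result is at most $C\varepsilon$. ∎

### A.4. Proof of Proposition 3

If $\lambda=0$, the deficit is never positive, so assume $\lambda>0$. For an optimal decision $(S^*,\sigma^*)$, the inequality $R^*\ge\lambda$ rearranges to
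$$\sum_{i\in S^*}(r_i-\lambda)v_i\theta_{\sigma^*(i)}\ge\lambda.$$
If $w=\tilde w$, this gives $h\ge\lambda$. Otherwise some $w_i$ equals $1/\theta_1$, and $h\ge1\ge\lambda$. Put $\rho=\max\{1,h/\nu\}$. Then
$$h\le\rho\nu,\qquad \rho\lambda/h\le1.\tag{8}$$
Let Algorithm 2 run indefinitely. Define the *gap* of epoch $\ell$ as $G_\ell=h-\langle w,X_\ell\rangle\in[0,h]$.

**Step 1: The output of a phase.** The pools satisfy $\mathbb E|P_{j+1}|\le k_j+\mathbb E|P_j|/2$. By Lemma 1(b),
$$2^j\,\mathbb E|P_j|\le N+2eN\sum_{i\ge0}(2/e)^i\le22N.$$
Hence $\mathbb E|P_j|/m_{q,j}\le22\nu\,2^{-q-j/2}$ in phase $q$. Lemma 1(c) gives $h_j\le2(j+1)\kappa\rho\nu$. Let $\varepsilon_{q,j}$ be the value of $\varepsilon$ in call $(q,j)$. Jensen's inequality and summation over $j$ yield
$$\sum_j\mathbb E\varepsilon_{q,j}\le C\rho\nu\big(\sqrt\kappa\,2^{-q/2}+2^{-3q/4}\big)=C\rho\,\Gamma(m_q)/m_q.$$

Let $\hat x^{q,j}$ be the output of call $(q,j)$, and set $e_{q,j}=\mathbb E[h_j-\langle\hat x^{q,j},w\rangle]\ge0$. Since $h_{b^j}=h_{a^j}+h_{b^{j+1}}$, telescoping gives
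$$h-\sum_j\langle\hat x^{q,j},w\rangle=\sum_j\big[h_{a^j}(P_j)-\langle\hat x^{q,j},w\rangle\big]+\sum_{j\le L-2}\big[h_{b^{j+1}}(P_j)-h_{b^{j+1}}(P_{j+1})\big].$$
By Proposition 2,
$$\sum_je_{q,j}\le C\rho\,\Gamma(m_q)/m_q.\tag{9}$$
Define $e_{-1,j}$ in the same way for the initial vectors. Then $\sum_je_{-1,j}\le h\le\rho\,\Gamma(m_0)/m_0$.

**Step 2: The cumulative gap.** Call $(q,j)$ has a deterministic number of main epochs, and its output is a uniform sample from them. Their expected total gap is therefore
$$m_{q,j}\Big(\sum_{j'\le j}e_{q,j'}+\sum_{j'>j}e_{q-1,j'}\Big)\le C\rho\,m_{q,j}\,\Gamma(m_q)/m_q,$$
by (9). Also $\sum_jm_{q,j}\le4m_q+L\le5m_q$.

The expected number of warm-up epochs in a phase is at most $88N/\nu$, and each has gap at most $\rho\nu$. Since $N\le\Gamma(m_q)$, phase $q$ has expected total gap at most $C\rho\,\Gamma(m_q)$.

If $n>m_0$, the first $n$ epochs lie in phases $0,\dots,q$, where $n\le m_q<2n$. Gaps are nonnegative, so summing over these phases and using (1) gives
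$$\mathbb E\sum_{\ell\le n}G_\ell\le C\rho\,\Gamma(n).\tag{10}$$
If $n\le m_0$, then (10) follows from $nh\le\rho\nu n\le\rho\,\Gamma(n)$.

**Step 3: From gaps to the deficit.** Let $z_\ell\ge0$ be the sum of $r_i-\lambda$ over all purchases in epoch $\ell$. The deficit changes by $\lambda-z_\ell$ over this epoch. Given the display, $z_\ell$ is a sum of a geometric number of i.i.d. variables in $[0,1]$. Its mean is $\omega_\ell=\langle\tilde w,X_\ell\rangle$, and its second moment is at most $\omega_\ell+2\omega_\ell^2$.

Put $z'_\ell=z_\ell\,\lambda/\max\{\lambda,\omega_\ell\}\le z_\ell$. Its conditional mean is $\min\{\lambda,\omega_\ell\}$, and its conditional second moment is at most $\lambda+2\lambda^2\le3\nu$. We have
$$\lambda-z_\ell\le(\lambda-\omega_\ell)_++\big(\min\{\lambda,\omega_\ell\}-z'_\ell\big).$$
Because $\omega_\ell\ge\langle w,X_\ell\rangle$ and $\lambda\le h$, the first term is at most $(\lambda/h)G_\ell$. The second term is a martingale difference. By Doob's inequality, its partial sums over the first $n$ epochs have expected maximum at most $2\sqrt{3\nu n}$.

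The deficit rises only at no-purchases. Its maximum over the first $n$ periods is thus attained at time zero or at the end of one of the first $n$ epochs. By (1), (8), and (10),
$$\mathbb E\max_{0\le t\le n}\mathrm{Def}_t\le C(\rho\lambda/h)\Gamma(n)+2\sqrt{3\nu n}\le C_1\Gamma(n).\qquad∎$$

### A.5. Proof of Theorem 1

Set $C_0=4C_1$. All targets lie in $[0,\nu]$.

**Step 1: One trial.** A trial $(\lambda,n)$ has three properties.

(i) *If $\lambda\le R^*$, it fails with probability at most $1/4$.* This follows from Proposition 3 and Markov's inequality.

(ii) *If $\lambda\ge R^*+2\Delta(n)$, it passes with probability at most $1/4$.* Passing requires $\sum_{t\le n}(r_{c_t}-R(S_t,\sigma_t))\ge B(n)$. For the routine run without early stopping, this martingale has variance at most $nR^*\le\nu n\le\Gamma(n)^2$. Chebyshev's inequality applies.

(iii) *Over its first $n'$ periods, $\sum_t(R^*-r_{c_t})\le n'(R^*-\lambda)_++2B(n)$.* Indeed, its deficit never exceeds $B(n)+\nu\le2B(n)$.

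For the analysis, let Algorithm 1 run to completion. We charge only the first $T$ periods, using (iii).

**Step 2: Accuracy of the search.** The intervals $\mathcal I_s=[\alpha_s,\alpha_s+d_s]$ are nested, and $R^*\in\mathcal I_0$. Suppose $R^*\in\mathcal I_s$ with $s<J$. If $R^*$ lies in the middle half of $\mathcal I_s$, then $R^*\in\mathcal I_{s+1}$. In the lowest quarter, (ii) applies to each trial, and in the highest quarter, (i) applies. By Hoeffding's inequality, $R^*\notin\mathcal I_{s+1}$ has conditional probability at most $e^{-(J-s)}$.

Let $d^\dagger$ be the length of the last of $\mathcal I_0,\dots,\mathcal I_J$ that contains $R^*$. Then
$$\mathbb Ed^\dagger\le\sum_{s=0}^Jd_se^{-(J-s)}\le d_J\sum_{i\ge0}\Big(\frac4{3e}\Big)^i\le2d_J\le16\Delta(T).$$
The target at level $s$ is within $d_s+d^\dagger$ of $R^*$, and $|\alpha_J-R^*|\le d^\dagger$.

**Step 3: Cost of the search.** Let $s<J$. Then $n_s\le T$ by the definition of $J$, and $n_s\ge2$ because $\Delta(1)>\nu/8$. Minimality of $n_s$ gives $d_s/8<B(n_s)/(n_s-1)$, so
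$$n_sd_s\le16B(n_s).$$
By (1), $d_s\le16\Delta(n_s)\le16\Delta(T)(T/n_s)^{3/4}$. Since $8\Delta(T)\le d_{J-1}$, another use of (1) gives
$$\frac{B(n_s)}{B(T)}\le\Big(\frac{n_s}T\Big)^{1/4}\le\Big(\frac{2d_{J-1}}{d_s}\Big)^{1/3}\le2\Big(\frac34\Big)^{(J-s)/3}.$$
Therefore $\sum_{s<J}(J-s)B(n_s)\le CB(T)$.

**Step 4: The final trials.** Let $F$ be the number of trials in line 3 of Algorithm 1. At most $d^\dagger/\Delta(T)+1$ of their targets exceed $R^*$. By (i), $\mathbb EF\le16+1+4/3$. Each of these targets is at least $R^*-d^\dagger-F\Delta(T)$.

Applying (iii) to every trial gives
$$\sum_{t\le T}(R^*-r_{c_t})\le Td^\dagger+3F\,B(T)+144\sum_{s<J}(J-s)B(n_s).$$
The expectation of the right side is at most $C\,\Gamma(T)$, which is the first claim.

The second term of $\Gamma(T)$ is at most $\sqrt{\kappa\nu NT}$ when $\nu T\ge N/\kappa^2$, and at most $\sqrt{\nu NT}$ when $\nu T\ge N$. When $\nu T<N$, the regret is at most $TR^*\le\nu T\le\sqrt{\nu NT}$. ∎

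### A.6. Proof of Theorem 2

Assume $D'>0$, and let $s$ attain the maximum in its definition. Put
$$k=\lfloor N/2\rfloor,\qquad\bar\theta=\theta_{k+1},\qquad u=\frac\nu{2\Theta},\qquad\gamma=\sqrt{\frac N{20\kappa\nu T}}\le\frac12.$$

**Step 1: Instances.** The first $k$ products are *reference* products, with preference $u(1+\gamma)$. From the others, form $s$ disjoint groups of size $n=\lfloor(N-k)/s\rfloor\ge N/(4s)$.

Independently in each group, with probability $1/2$, one uniformly chosen product is *special*, with preference $u(1+2\gamma)$. Otherwise the group has no special product. All remaining products are *ordinary*, with preference $u$. Every preference is at most $2u\le v_0$, and every display has total attraction at most $2u\Theta\le1$.

**Step 2: Decomposing the regret.** Extend each display to a permutation of $[N]$ by a fixed rule, and let $X_t$ be its exposure vector. The extension can only increase the total attraction. Let $W^*$ be the largest possible total attraction. The map $W\mapsto W/(1+W)$ has slope at least $1/4$ on $[0,1]$. So the regret in period $t$ is at least $(W^*-\langle v,X_t\rangle)/4$.

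Let $I_1$ be the set of special products and $I_2\supseteq I_1$ the set of special and reference products. Then
$$W^*-\langle v,X_t\rangle=u\gamma\sum_{I\in\{I_1,I_2\}}\big(\theta[|I|]-X_t(I)\big).$$
For nonempty $I$ and $\zeta\in[\theta_{|I|+1},\theta_{|I|}]$, we have $\sum_i(X_{t,i}-\zeta)_+=\theta[|I|]-|I|\zeta$. Hence
$$\theta[|I|]-X_t(I)=\sum_{i\in I}(\zeta-X_{t,i})_++\sum_{i\notin I}(X_{t,i}-\zeta)_+.$$
Apply this to $I_1$, if nonempty, with $\zeta=\theta_{|I_1|}\ge\theta_s$. Apply it to $I_2$ with $\zeta=\theta_{|I_2|+1}\le\bar\theta$. We obtain
$$W^*-\langle v,X_t\rangle\ge u\gamma\Big(\sum_{i\text{ special}}(\theta_s-X_{t,i})_++\sum_{i\text{ ordinary}}(X_{t,i}-\bar\theta)_+\Big).$$

Let $F_i=\sum_t(X_{t,i}-\bar\theta)_+$ and $H=(\theta_s-\bar\theta)T$. For each group, define $\Lambda=(H-F_i)_+$ if its special product is $i$. If it has none, define $\Lambda$ as the sum of $F_i$ over the group. The regret averaged over instances is at least $(u\gamma/4)\sum_{\text{groups}}\mathbb E\Lambda$.

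**Step 3: One group.** Fix a group and condition on the preferences outside it. Let $\mathbb P_0$ be the law of the history when the group has no special product, and $\mathbb P_i$ the law when $i$ is special. Sums over $i$ below range over the group.

If $\sum_i\mathbb E_0F_i\ge H/8$, then $\mathbb E\Lambda\ge H/16$. Suppose instead that $\sum_i\mathbb E_0F_i<H/8$. Markov's inequality gives $n^{-1}\sum_i\mathbb P_0(F_i\ge H/2)\le1/4$.

In period $t$, let $p\le uX_{t,i}$ be the conditional purchase probability of $i$ under $\mathbb P_0$. The Kullback–Leibler divergence between the two choice distributions is
$$\log(1+2\gamma p)-p\log(1+2\gamma)\le2\gamma^2p.$$
Also $\sum_tX_{t,i}\le\bar\theta T+F_i$, $\ \bar\theta\le2D/N$, and $H/(8n)\le DT/(2N)$. By the chain rule,
$$\frac1n\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\gamma^2u\Big(\bar\theta T+\frac H{8n}\Big)\le\frac{5\gamma^2uDT}N=\frac18.$$
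By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Thus $n^{-1}\sum_i\mathbb P_i(F_i<H/2)\ge1/2$, and $\mathbb E\Lambda\ge H/8$.

In both cases $\mathbb E\Lambda\ge H/16$. The average regret is therefore at least
$$\frac{u\gamma sH}{64}=\frac{D'}D\cdot\frac{\sqrt{\kappa\nu NT}}{128\sqrt{20}}\ge\frac{D'}{600\,D}\sqrt{\kappa\nu NT},$$
and some instance has at least this regret. ∎
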